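# On the Number of Features Selected by Bounded Gradient Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many features a convex regularizer can select in linear regression with $n$ observations and $d$ features. For the $L_1$ norm and a design in general position, the answer is at most $n$. We consider separable penalties whose slope grows from $A$ at the origin to a larger value $B$ at infinity. On every design with normalized columns, such a penalty selects at least $d^{1-(A/B)^2}$ features for some response, up to a logarithmic factor, and this exponent is optimal. More precisely, for all $n\le d$ we determine, up to logarithmic factors, the best value over all designs of rank $n$ and the value for Gaussian designs. The latter is $n^{(A/B)^2}d^{1-(A/B)^2}$ once $n\ge\log^2 d$. Finally, we show that the universal exponent is already reached by noisy observations of a single feature.

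## 1 Introduction

Convex regularization is a standard tool for feature selection when there are more variables than observations. A well known property of the Lasso is that it *saturates*: if the columns of the design are in general position, it never selects more than $n$ features, whatever the response and the regularization parameter [14]. This was one motivation for the elastic net [19], which adds a quadratic term to the penalty and can select all $d$ features.

Between these two methods lies a class introduced by Argyriou [1], consisting of convex regularizers whose slopes stay between two positive constants $A$ and $B$. He derived oracle inequalities and a sparsity bound for this class, which differ from those for the Lasso [3] only through factors depending on $B/A$. Like the sharper sparsity bounds known for the Lasso [2, 17], they require an eigenvalue condition, a sparse target and a large enough regularization parameter.

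In this paper, we ask at what number of features these regularizers saturate. The bounds just mentioned might suggest a multiple of $n$ depending on $B/A$. Instead, the ratio $r=A/B$ enters as an exponent. For separable regularizers, and ignoring logarithmic factors, our findings are as follows:

- on every normalized design, some response leads to at least $d^{1-r^2}$ selected features (Theorem 4.1)
- the best design of rank $n$ saturates at $n+\big((1-r^2)d^{2/(n-1)}+r^2\big)^{(n-1)/2}$ features; this is $n+d^{1-r^2}$ when $n\ge\log^2d$ (Corollary 4.1)
- in the same range, Gaussian designs saturate at $n^{r^2}d^{1-r^2}$; no sufficiently incoherent tight frame does better (Theorem 4.2), but some coherent, nearly tight frames do better by a power of $d$ (Theorem 3.2)
- the exponent $1-r^2$ is reached with high probability by a target with one nonzero coefficient, if the noise level is large on the scale at which the penalty bends (Theorem 4.3).

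Behind these results is a geometric fact which appears to be new. For any $d$ unit vectors, there is a direction in which about $d^{1-r^2}$ of the inner products are, in absolute value, within a factor $r$ of the largest. The closest results we know are the multiple peaks theorems of Chatterjee [5] and of Ding, Eldan and Zhai [7]. These find many nearly orthogonal near-maximizers in a random direction, but they require the maximum to be superconcentrated and leave a constant in the exponent unspecified. By choosing the direction and not asking for orthogonality, we obtain the exact exponent with no hypothesis. Klartag [8] gives related tail estimates, relative to the median rather than the maximum.

Some of our tools have precedents. Moving a Gaussian vector along one of the given vectors and accounting for the change of measure is used in [7, 9]. Projecting a Gaussian vector onto a polytope, with Šidák's lemma controlling the distance, is taken from Rothvoss [11].

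## 2 Methodology

We use the setting of [1]. Throughout, $n,d\ge2$ and the design $X\in\mathbb R^{n\times d}$ is *normalized*, meaning that its columns satisfy $\|X_i\|=\sqrt n$. We write $v_i=X_i/\sqrt n$, and $\phi_{\max}$ for the largest eigenvalue of $X^\top X/n$. The response $y$ is arbitrary, except in Theorem 4.3, where

$$y=Xw^*+\nu,\qquad \nu\sim N(0,\sigma^2I_n).\tag{2.1}$$

The letters $C,c$ denote positive constants, which may change from line to line and depend only on their subscripts.

### 2.1 Saturation of Bounded Gradient Regularizers

For $\lambda>0$, consider the problem

$$\min\Big\{\frac1n\|Xw-y\|^2+2\lambda f(|w|):w\in\mathbb R^d\Big\},\tag{2.2}$$

where $|w|$ is taken componentwise. Fix $0<A<B$ and let $r=A/B$. Our upper bounds hold under the following form of the condition in [1].

**Assumption 2.1.** *The function $f:\mathbb R^d_+\to\mathbb R_+$ is convex, and $At\le f(z+te_i)-f(z)\le Bt$ for all $z\in\mathbb R_+^d$, $t\ge0$ and $i$.*

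Our lower bounds concern the separable members of this class.

**Assumption 2.2.** *$f(z)=\sum_i\varphi(z_i)$, where $\varphi:\mathbb R_+\to\mathbb R_+$ is convex and its right derivative equals $A$ at zero and tends to $B$ at infinity.*

Let $M(w)$ be the number of nonzero components of $w$. The *saturation number* is

$$S(f,X):=\max\{M(\hat w):\hat w\text{ solves (2.2) for some }y\in\mathbb R^n,\ \lambda>0\}.$$

Our results are expressed through the power mean

$$\Psi=\Psi(n,d):=\big((1-r^2)\,d^{2/(n-1)}+r^2\big)^{(n-1)/2}.$$

Jensen's inequality and Hoeffding's lemma, applied to a Bernoulli variable with mean $1-r^2$, give

$$d^{1-r^2}\le\Psi\le d^{1-r^2}\exp\Big(\frac{\log^2d}{4(n-1)}\Big).\tag{2.3}$$

### 2.2 Examples

The four curved separable penalties proposed in [1], with parameters $\alpha,\beta>0$, satisfy Assumption 2.2.

| $\varphi(t)$ | exponent $1-r^2$ |
|---|---|
| $\log(\alpha+e^t)$ | $1-(1+\alpha)^{-2}$ |
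| $\sqrt{\alpha+(t+\beta)^2}$ | $\alpha/(\alpha+\beta^2)$ |
| $t\arctan(\alpha+\beta t)$ | $1-(\frac2\pi\arctan\alpha)^2$ |
| $\log\cosh(\alpha+\beta t)$ | $1/\cosh^2\alpha$ |

For instance, we shall see that $\log(1+e^t)$ can select about $d^{3/4}$ features on any normalized design. The penalty $\|z\|_1+\alpha\|z\|_p$ of [1] satisfies only Assumption 2.1, and it behaves differently (Corollary 3.2).

## 3 Sparsity Bounds

In this section, we reduce the saturation number to a property of the design and bound it from above. Let $\|\theta\|_X:=\max_i|\langle v_i,\theta\rangle|$ and

$$N_r(X):=\max_{\|\theta\|_X\neq0}\#\{i:|\langle v_i,\theta\rangle|>r\|\theta\|_X\}.$$

Define $\bar N_r(X)$ in the same way, with $\ge$ in place of $>$.

**Lemma 3.1.** *Under Assumption 2.1, $S(f,X)\le\bar N_r(X)$. Under Assumption 2.2, for every $\lambda>0$ there is a response for which all solutions of (2.2) have at least $N_r(X)$ nonzero components. Moreover,*

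$$N_r(X)\ge\operatorname{rank}X\ge d/\phi_{\max}.\tag{3.1}$$

**Proof.** Put $\theta=(y-X\hat w)/(\lambda\sqrt n)$ and $u_i=\langle v_i,\theta\rangle$. Then $\hat w$ solves (2.2) if and only if $u$ is a subgradient of $f(|\cdot|)$ at $\hat w$. As in [1, Lemma 3.1], such a subgradient satisfies $|u_i|\le B$ for all $i$, and $|u_i|\ge A$ when $\hat w_i\ne0$. This proves the first claim.

For the second, take $\theta$ attaining $N_r(X)$. Scale it so that $\|\theta\|_X$ is below $B$, but so close to $B$ that $N_r(X)$ of the numbers $u_i=\langle v_i,\theta\rangle$ exceed $A$ in absolute value. Each function $t\mapsto\varphi(|t|)-u_it$ is coercive, so it has a minimizer $\hat w_i$, and $0$ is not a minimizer if $|u_i|>A$. The vector $\hat w$ solves (2.2) for $y=X\hat w+\lambda\sqrt n\,\theta$. All solutions share the same residual, hence the same $u$, and the claim follows.

Finally, the polytope $\{\theta\in\operatorname{range}X:\|\theta\|_X\le1\}$ has a vertex, at which at least $\operatorname{rank}X$ constraints are active. The last inequality holds because $X^\top X/n$ has trace $d$. ■

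The selected coefficients need not be small. If the right derivative $\varphi'(\delta)$ is below $B$, the same construction gives $N_{\varphi'(\delta)/B}(X)$ coefficients larger than $\delta$ in absolute value.

We will need some facts about spherical caps. Let $k=n-1$. For $v$ uniform on the unit sphere and $t\in[0,1]$, put $\operatorname{cap}(t)=P(|\langle v,e_1\rangle|\ge t)$ and $q(t)=(1-t^2)^{k/2}$. Lemma 5.1 in the appendix shows that

$$\frac{q(t)}{2\sqrt{2+kt^2}}\le\operatorname{cap}(t)\le q(t)\le e^{-kt^2/2},\tag{3.2}$$

$$\frac{q(as)}{q(at)}\le\Big(\frac{q(s)}{q(t)}\Big)^{a^2}\qquad(0\le s\le t<1,\ 0<a<1).\tag{3.3}$$

Define $t_0$ by $q(t_0)=1/d$; this is the threshold for spurious correlations in [18]. Since $kt_0^2=k(1-d^{-2/k})$ increases with $k$, we have

$$\tfrac34\le kt_0^2\le2\log d,\qquad \Psi=d\,q(rt_0).\tag{3.4}$$

**Lemma 3.2.** *Let $v_1,\dots,v_d\in\mathbb R^n$ be independent with a common law $P$. With probability at least $1-1/d$, every set $H$ of the form $\{v:|\langle v,\theta\rangle|\ge t\}$ or $\{v:|\langle v,\theta\rangle|>t\}$ satisfies*

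$$\#\{i:v_i\in H\}\le2dP(H)+Cn\log d,\qquad dP(H)\le2\#\{i:v_i\in H\}+Cn\log d.$$

**Proof.** We use the relative deviation bounds of Vapnik–Chervonenkis theory [6]. Let $\hat P$ be the empirical measure, and suppose that a class of sets has at most $G$ traces on any $2d$ points. With probability at least $1-\delta$, all its members satisfy $P\le\hat P+2\sqrt{\hat P\epsilon}+4\epsilon$, where $\epsilon=\log(4G/\delta)/d$. The same statement holds with $P$ and $\hat P$ exchanged. Our sets are unions of two half-spaces, so $G\le(2d+1)^{2(n+1)}$. Take $\delta=1/(2d)$. ■

We call $X$ *Gaussian* if the $v_i$ are independent and uniform on the sphere, as happens when the columns of a standard Gaussian matrix are normalized.

**Theorem 3.1.** *If $X$ is Gaussian and $n\le d$, then with probability at least $1-1/d$,*

$$\bar N_r(X)\le C\,n^{r^2}\,\Psi\,\log^{3/2}d.$$

**Proof.** We work on the event of Lemma 3.2. Let $\|\theta\|=1$ and $t=\|\theta\|_X$. No inner product exceeds $t$ in absolute value, so $d\operatorname{cap}(t)\le Cn\log d$.

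If $t<t_0$, then (3.2) and (3.4) give $q(t)\le Lq(t_0)$, where $L=Cn\log^{3/2}d\ge1$. By (3.3), $dq(rt)\le L^{r^2}\Psi$. This also holds if $t\ge t_0$, since $q$ is decreasing. Therefore

$$\#\{i:|\langle v_i,\theta\rangle|\ge rt\}\le2L^{r^2}\Psi+Cn\log d.$$

It remains to note that $n\le n^{r^2}d^{1-r^2}\le n^{r^2}\Psi$. ■

The factor $n^{r^2}$ can be removed by placing most of the columns in a small subspace.

**Corollary 3.1.** *For all $n\le d$, there is a normalized design of rank $n$ with $\bar N_r(X)\le n+C\Psi\log^{7/2}d$.*

**Proof.** Let $n_0=\min\{n,\lceil\log^2d\rceil+1\}$ and $d_0=d-n+n_0$. Take $d_0$ unit vectors which span $\mathbb R^{n_0}$ and satisfy the bound of Theorem 3.1, and add an orthonormal basis of the orthogonal complement. The added vectors contribute at most $n$ to any count, and they cannot decrease $\|\theta\|_X$. By (2.3), $\Psi(n_0,d_0)\le\Psi(n_0,d)\le e^{1/4}\Psi(n,d)$. ■

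The next bound shows that separability cannot be dropped from the lower bounds of Section 4.

**Corollary 3.2** ($p$-elastic net). *Let $f=\|\cdot\|_1+\alpha\|\cdot\|_p$ with $p>1$, $\alpha>0$. If $X$ is Gaussian and $4\log d+1\le n\le d$, then with probability at least $1-1/d$,*

$$S(f,X)\le C\sqrt{\log d}\,\big(n\log d+(10\alpha\log d)^{p/(p-1)}\big).$$

**Proof.** Let $\hat w\ne0$ be a solution, define $\theta$ and $u$ as in Lemma 3.1, and put $t=1/\|\theta\|\le1$. Selected features have $|u_i|\ge1$, so Lemma 3.2 gives $M(\hat w)\le2d\operatorname{cap}(t)+Cn\log d$. If $kt^2\ge2\log d$, the first term is at most $2$.

Otherwise, let $\eta=1/(10\log d)$ and $t'=(1+\eta)t$. Then $t'^2\le2/3$ and $\log(q(t)/q(t'))\le\frac32k(t'^2-t^2)\le1$. Hence $\operatorname{cap}(t)\le C\sqrt{\log d}\operatorname{cap}(t')$, by (3.2). The vector $u$ is the sum of a vector in $[-1,1]^d$ and a vector of $L_{p/(p-1)}$ norm at most $\alpha$. So at most $(\alpha/\eta)^{p/(p-1)}$ indices have $|u_i|>1+\eta$, and Lemma 3.2 gives the required bound on $d\operatorname{cap}(t')$. ■

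For large $n$, the design of Corollary 3.1 is far from a *tight frame*, that is, a design for which $\phi_{\max}$ takes its least possible value $d/n$. One might expect Gaussian designs to be optimal among nearly tight frames. They are not.

**Theorem 3.2.** *Fix an integer $b\ge2$ and suppose that $r^2>1/b$. As $n\to\infty$, there are normalized designs with $d\sim n^{2+1/(b(b-1))}$, $\phi_{\max}\sim d/n$ and*

$$\bar N_r(X)\le n^{2-1/b+o(1)}=d\,\phi_{\max}^{-b/(b^2-b+1)+o(1)}.$$

**Proof.** Let $J$ be the least integer with $b^J\ge\log^3n$. For $1\le j\le J$, let $P_j$ be the law of $b^{-j/2}$ times a sum of $b^j$ independent uniform elements of $\{\pm e_1,\dots,\pm e_n\}$. Let $P_j'$ be this law conditioned on the indices being distinct. It is carried by unit vectors and lies within $b^{2J}/n=n^{-1+o(1)}$ of $P_j$ in total variation.

The design consists of $n^2$ independent samples from each $P'_j$, a further $n^2$ uniform unit vectors, and $F=\lceil n^{1+1/(b(b-1))}\rceil$ copies of each basis vector. Thus $d\sim nF$. The following hold with probability tending to one.

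(i) The conclusion of Lemma 3.2 holds for each of the $J+1$ random groups.

(ii) In each random group, $\|\sum v_iv_i^\top\|\le2n$. Indeed $Ev_iv_i^\top=I/n$, so the matrix Chernoff inequality [15] bounds the failure probability by $n(e/4)^n$. Hence $\phi_{\max}\sim F$.

(iii) With $m=\lceil n^{1-1/(b-1)}\log^2n\rceil$, every set of $m$ signed basis vectors with distinct indices contains all the summands of some sample from $P_1'$. The failure probability is at most $(2n)^m\exp(-c_bn^2(m/n)^b)$, and $n^2(m/n)^b\ge m\log^2n$.

Now let $\|\theta\|_X=1$. We count the columns with $|\langle v_i,\theta\rangle|\ge r$; all estimates are uniform in $\theta$.

Since $r\sqrt b>1$, (iii) shows that fewer than $m$ coordinates of $\theta$ have absolute value at least $r$. So the basis vectors contribute at most $Fm=n^{2-1/b+o(1)}$.

By (i), $P_j(|\langle v,\theta\rangle|>1)\le n^{-1+o(1)}$ for every $j$. A sample from $P_{j+1}$ is $b^{-1/2}$ times a sum of $b$ independent samples from $P_j$. Hence, for $j<J$,

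$$P_j(\langle v,\theta\rangle\ge r)^b\le P_{j+1}(\langle v,\theta\rangle>1)\le n^{-1+o(1)}.$$

For the uniform group, (i) gives $\operatorname{cap}(1/\|\theta\|)\le n^{-1+o(1)}$. By (3.2), this implies $\|\theta\|^2/n\le(1+o(1))/(2\log n)$, and then $\operatorname{cap}(r/\|\theta\|)\le n^{-r^2+o(1)}$.

Under $P_J$, the variable $\langle v,\theta\rangle$ has variance $\|\theta\|^2/n$. It is a sum of independent centered terms bounded by $\log^{-3/2}n$, because $\|\theta\|_\infty\le1$. Bernstein's inequality gives $P_J(|\langle v,\theta\rangle|\ge r)\le n^{-r^2+o(1)}$.

By symmetry and (i), each random group therefore contributes at most $n^{2-1/b+o(1)}$, and there are $n^{o(1)}$ groups. ■

## 4 Lower Bounds

In this section, we show that Theorem 3.1 and Corollary 3.1 are sharp up to logarithmic factors. The first bound holds for every normalized design.

**Theorem 4.1.** *Under Assumption 2.2,*

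$$S(f,X)\ge N_r(X)\ge\frac{r(1-r)^2}{130\sqrt{\log d}}\,\Psi\ge\frac{r(1-r)^2}{130\sqrt{\log d}}\,d^{1-r^2}.$$

The idea is to rotate a random direction towards $v_i$. At the end of the rotation, feature $i$ has the largest correlation, so at some point it has $r$ times the largest. A single direction can serve as this point for only a limited number of features.

**Proof.** Let $\ell=kt_0^2$ and $r'=r+\frac{1-r}{2(1+\ell)}$. The norm

$$T(\theta)=\max\{\|\theta\|_X,\ t_0\|\theta\|\}$$

is $1$-Lipschitz and satisfies $T(v_i)=1$.

Fix $i$ and a unit vector $\omega\perp v_i$. The function $R(z)=z/T(\omega+zv_i)$ tends to $0$ as $z\to0^+$ and to $1$ as $z\to\infty$. Since $T(\omega+zv_i)\ge z$, we have $|(\log R)'(z)|\le2/z$ almost everywhere. As $R$ must cross the interval $(r,r')$,

$$\log\frac{r'}r\le\int_0^\infty\mathbf 1\{r<R(z)<r'\}\,\frac{2\,dz}z.\tag{4.1}$$

Let $\theta$ be uniform on the sphere and $x_i=\langle v_i,\theta\rangle$. Up to its sign, $\theta$ equals $|x_i|v_i+\sqrt{1-x_i^2}\,\omega$, where $\omega$ is uniform on the unit sphere of $v_i^\perp$ and independent of $|x_i|$. By Lemma 5.1, $|x_i|$ has density $2\zeta q(x)/(1-x^2)$, with $\zeta\ge\sqrt k/(2\sqrt\pi)$.

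Substitute $z=x/\sqrt{1-x^2}$ in (4.1), so that $dz/z=dx/(x(1-x^2))$, and average over $\omega$. This gives

$$\log\frac{r'}r\le E\,\frac{\mathbf 1\{rT(\theta)<|x_i|<r'T(\theta)\}}{\zeta\,|x_i|\,q(|x_i|)}.$$

For each $\theta$, at most $N_r(X)$ of these indicators are nonzero, and for those the denominator is at least $\zeta rt_0\,q(r'T(\theta))$. Summing over $i$ yields

$$d\log\frac{r'}r\le\frac{N_r(X)}{\zeta rt_0}\,E\,\frac1{q(r'T(\theta))}.\tag{4.2}$$

Let $Z=q(t_0)/q(T(\theta))\ge1$. By the union bound and (3.2), $P(Z>s)\le1/s$ for $s\ge1$. Hence (3.3) gives

$$E\,\frac{q(r't_0)}{q(r'T(\theta))}\le EZ^{r'^2}\le\frac1{1-r'^2}.$$

Combining with (4.2), we obtain

$$N_r(X)\ge\zeta t_0\,r\log\frac{r'}r\,(1-r'^2)\,d\,q(r't_0).$$

Here $\zeta t_0\ge\sqrt\ell/(2\sqrt\pi)$, $\log(r'/r)\ge r'-r$ and $1-r'^2\ge(1-r)/2$. For $s\le r'$, the derivative of $-\log q(st_0)$ is $\ell s/(1-s^2t_0^2)\le2\ell/(1-r)$, so $q(r't_0)\ge q(rt_0)/e$. Therefore

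$$N_r(X)\ge\frac{r(1-r)^2}{8e\sqrt\pi}\,\frac{\sqrt\ell}{1+\ell}\,\Psi.$$

By (3.4), $\sqrt\ell/(1+\ell)\ge3/(7\sqrt{2\log d})$. The assertion follows from Lemma 3.1 and (2.3). ■

Together with Lemma 3.1 and Corollary 3.1, this determines the best that a design can achieve.

**Corollary 4.1** (Best designs). *Under Assumption 2.2, for all $n\le d$,*

$$\max\Big\{n,\ \frac{c_r\Psi}{\sqrt{\log d}}\Big\}\le\min_XS(f,X)\le n+C\Psi\log^{7/2}d,$$

*where the minimum is over normalized designs of rank $n$.*

In particular, let $d=n^\gamma$ with $\gamma\ge1$ fixed. Then a design which saturates at $n^{1+o(1)}$ features exists if and only if $\gamma\le B^2/(B^2-A^2)$.

When the columns are well spread, the saturation number is larger.

**Theorem 4.2.** *Let $\mu=\max_{i\ne j}|\langle v_i,v_j\rangle|$, and define $\tau$ by*

$$\frac1\tau=\frac1{r^2}-\frac{2\mu}{1+\mu}.$$

*Then*

$$N_r(X)\ge c_r\,d\,\phi_{\max}^{-\tau}\,\log^{-7/2}(e\phi_{\max}).$$

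**Proof.** By (3.1), we may assume that $\tau\le1$. Write $\phi=\phi_{\max}$, $L=\log(e\phi)$ and $\bar\mu=2\mu/(1+\mu)$, and set

$$t^2=\frac{2(\log\phi+3\log L+C_r)}{1-\bar\mu r^2},\qquad a=rt+\frac1t.$$

Here $C_r$ is large enough that $t\ge2$ and $1\le a\le t$, and it will be increased below.

Let $g\sim N(0,I_n)$ and $x_i=\langle v_i,g\rangle$. Let $\Pi$ be the Euclidean projection onto $K_t=\{\theta:\|\theta\|_X\le t\}$. We shall show that many inner products which exceed $a$ before the projection still exceed $rt$ after it.

The map $\Delta(g)=g-\Pi(g)$ is the $1$-Lipschitz gradient of the convex function $\frac12\operatorname{dist}^2(g,K_t)$. So its Jacobian $D$ exists almost everywhere and satisfies $0\preceq D\preceq I$.

*Step 1: the trace of $D$.* Let $s=t-1/t$. If $\theta\in K_s$, then $(t/s)\theta\in K_t$, and so $\langle\theta,\Delta\rangle\le(s/t)\langle\Pi(g),\Delta\rangle$. Hence

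$$\tfrac12\|g-\theta\|^2\ge\langle g-\theta,\Delta\rangle-\tfrac12\|\Delta\|^2\ge\tfrac12\|\Delta\|^2+t^{-2}\langle\Pi(g),\Delta\rangle\ge t^{-2}\langle g,\Delta\rangle.$$

Talagrand's transportation inequality [13] gives $E\operatorname{dist}^2(g,K_s)\le-2\log P(g\in K_s)$. Šidák's lemma [12] gives $P(g\in K_s)\ge\prod_iP(|x_i|\le s)\ge(1-e^{-s^2/2})^d$. Using Gaussian integration by parts, we obtain

$$E\|D\|_F^2\le E\operatorname{tr}D=E\langle g,\Delta\rangle\le Ct^2d\,e^{-t^2/2}.\tag{4.3}$$

*Step 2: the effect of the projection along $v_i$.* Let $g_i=g-x_iv_i$ and $\delta_i(z)=\langle v_i,\Delta(g_i+zv_i)\rangle$. Both $\delta_i(z)$ and $z-\delta_i(z)$ are nondecreasing. Put $Y_i=\delta_i(a)-\delta_i(-a)\ge0$ and $\chi(x)=\sqrt{2\pi}\,e^{x^2/2}\mathbf 1\{|x|\le a\}$. By Fubini's theorem, $EY_i=E[\chi(x_i)v_i^\top Dv_i]$. Thus

$$\sum_iEY_i=E\operatorname{tr}(DW),\qquad W=\sum_i\chi(x_i)v_iv_i^\top.$$

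Let $\rho=|\langle v_i,v_j\rangle|$. Nelson's hypercontractive inequality [10], with norms taken under the standard Gaussian measure, gives

$$E\chi(x_i)\chi(x_j)\le\|\chi\|_{1+\rho}^2\le8\pi a^2e^{a^2\rho/(1+\rho)}.$$

Since $\sum_j\langle v_i,v_j\rangle^2\le\phi$, it follows that $E\|W\|_F^2\le8\pi a^2d\,(e^{a^2/2}+\phi e^{\bar\mu a^2/2})$. Combining this with (4.3), the Cauchy–Schwarz inequality and $a^2\le r^2t^2+3$, we find

$$\Big(\frac td\sum_iEY_i\Big)^2\le Ct^6\Big(e^{-(1-r^2)t^2/2}+\phi\,e^{-(1-\bar\mu r^2)t^2/2}\Big).$$

The second term in the parentheses equals $L^{-3}e^{-C_r}$, and $2C_r\le t^2\le2(4+C_r)L/(1-r^2)$. So the right side is at most $1$ if $C_r$ is large enough. Markov's inequality then gives $\sum_iP(Y_i<2/t)\ge d/2$.

*Step 3: counting.* If $Y_i<2/t$, then $\delta_i(a)<1/t$ or $\delta_i(-a)>-1/t$. Recall that $\langle v_i,\Pi(g)\rangle=x_i-\delta_i(x_i)$ is nondecreasing in $x_i$. In the first case, it exceeds $rt$ whenever $x_i\ge a$. In the second, it is below $-rt$ whenever $x_i\le-a$. The function $\delta_i$ is independent of $x_i$, and $\|\Pi(g)\|_X\le t$. Therefore

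$$N_r(X)\ge\sum_iP\big(|\langle v_i,\Pi(g)\rangle|>rt\big)\ge\frac d2P(x_1\ge a)\ge\frac{cd}t\,e^{-r^2t^2/2}.$$

Since $r^2t^2/2=\tau(\log\phi+3\log L+C_r)$ and $\tau\le1$, the assertion follows. ■

**Corollary 4.2** (Gaussian designs). *Under Assumption 2.2, if $X$ is Gaussian and $n\le d$, then with probability at least $1-C/d$,*

$$c_r\,n^{r^2}\Psi\log^{-7/2}d\le S(f,X)\le C\,n^{r^2}\Psi\log^{3/2}d.$$

**Proof.** The upper bound is Theorem 3.1. If $k\le\log^3d$, the lower bound follows from Theorem 4.1.

Otherwise, $\Psi\le Cd^{1-r^2}$. By (3.2) and a union bound, $\mu\le\sqrt{6\log d/k}\le\sqrt6/\log d$ with probability at least $1-1/d$. The standard bound on the norm of a matrix with independent isotropic sub-Gaussian rows [16, Thm. 4.6.1] gives $\phi_{\max}\le Cd/n$ with probability at least $1-2e^{-d}$. Since $\tau\le r^2+2\mu/(1-r^2)$, we have $\phi_{\max}^\tau\le C_r(d/n)^{r^2}$, and Theorem 4.2 applies. ■

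The coherence term in Theorem 4.2 cannot be removed. For $\mu=1$ and $r^2\downarrow1/b$, the theorem has $1/\tau\to b-1$, while the designs of Theorem 3.2 have reciprocal exponent $b-1+1/b$. For $1/b<r^2<b/(b^2-b+1)$, those designs saturate below Gaussian ones by a power of $d$. We have not determined the exact exponent for coherent tight frames.

So far the response has been chosen freely. We conclude by producing it from the model (2.1) with a single relevant feature.

**Theorem 4.3.** *Let $f$ satisfy Assumption 2.2, let $X$ be any normalized design, and let $0<\varepsilon<1$. For all but at most $\varepsilon d$ indices $i$, there are $\beta,b>0$ with the following property. If $w^*=\sigma\beta e_i/\sqrt n$, $\lambda=\sigma b/\sqrt n$ and $\sigma$ is large enough, then with probability at least $1-\varepsilon$ every solution of (2.2) satisfies*

$$M(\hat w)\ge d^{1-r^2}\exp\big(-C_{r,\varepsilon}\sqrt{\log d}\big).$$

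**Proof.** Let $g\sim N(0,I_n)$, and choose $a>0$ with $2e^{-a^2/2}=\varepsilon/6$. By Gaussian concentration [4], a $1$-Lipschitz function of $g$ is within $a$ of its mean with probability at least $1-\varepsilon/6$.

For an integer $1\le m\le d$, let $Q(\theta)$ be the $m$-th largest of the numbers $|\langle v_j,\theta\rangle|$. Both $Q$ and $\|\cdot\|_X$ are $1$-Lipschitz. Given $i$, put $\bar Q(\beta)=EQ(g+\beta v_i)$ and $\bar T(\beta)=E\|g+\beta v_i\|_X$. Call $i$ *good* if, for some $\beta>0$,

$$\bar Q(\beta)-a>r(\bar T(\beta)+a).\tag{4.4}$$

Suppose that $i$ is not good. Then $\bar Q(\beta)\le r\bar T(\beta)+2a\le r\beta+r\bar T(0)+2a$ for all $\beta>0$. So the continuous function $\beta-\bar Q(\beta)$, which is nonpositive at $0$, equals $3a$ at some $\beta>0$. For this $\beta$, apply concentration to $Q$, to $\|\cdot\|_X$ and to $\langle v_i,\cdot\rangle$. With probability at least $1/2$, the vector $g+\beta v_i$ lies in

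$$\mathcal E_i=\{\theta:Q(\theta)<\langle v_i,\theta\rangle\le r\|\theta\|_X+7a\}.$$

The law of $g+\beta v_i$ has density $e^{\beta x-\beta^2/2}\le e^{x^2/2}$ with respect to that of $g$, where $x=\langle v_i,\theta\rangle$. Hence

$$\tfrac12\le E\big[\mathbf 1\{g\in\mathcal E_i\}\,e^{(r\|g\|_X+7a)^2/2}\big].$$

Each $\theta$ belongs to at most $m-1$ of the sets $\mathcal E_i$. By the union bound, $\|g\|_X^2/2$ is stochastically dominated by $\log d+\xi$, with $\xi$ a standard exponential variable. So the number of indices which are not good is at most

$$2(m-1)\,d^{r^2}e^{7a\sqrt{2\log d}+25a^2}\,Ee^{r^2\xi+7a\sqrt{2\xi}}.$$

The expectation is finite because $r<1$. The whole expression is therefore at most $\varepsilon d$ for $m=\lceil d^{1-r^2}\exp(-C_{r,\varepsilon}\sqrt{\log d})\rceil$.

Now let $i$ be good, with $\beta$ as in (4.4). Choose $b>0$ so that

$$B':=(\bar T(\beta)+a)/b<B,\qquad A':=(\bar Q(\beta)-a)/b>A.$$

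We have $y=\sigma(g+\beta v_i)$ with $g=\nu/\sigma$. With probability at least $1-\varepsilon$, the vector $z=X^\top y/(n\lambda)$ satisfies $\|z\|_\infty\le B'$ and has at least $m$ components with $|z_j|\ge A'$.

On this event, comparing the objective at $\hat w$ and at $0$ gives $f(|\hat w|)-f(0)\le B'\|\hat w\|_1$. Since $\varphi(t)/t\to B>B'$, it follows that $\|\hat w\|_1\le R$ for a constant $R$ independent of $\sigma$ and $g$. The subgradient $u=z-X^\top X\hat w/(n\lambda)$ then satisfies $\|u-z\|_\infty\le R/\lambda$, which is less than $A'-A$ for large $\sigma$. So $|u_j|>A$, and hence $\hat w_j\ne0$, for at least $m$ indices. ■

Multiplying $y$ and $\lambda$ by $h$ has the same effect on the support as replacing $\varphi(t)$ by $\varphi(ht)/h$, and the latter changes neither $A$ nor $B$. Thus Theorem 4.3 applies at any noise level once the penalty bends sharply enough. It locates a dense model on the regularization path. This does not conflict with the sparsity bound of [1], which assumes a restricted eigenvalue condition and a lower bound on $\lambda$.

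## References

[1] A. Argyriou. A study of convex regularizers for sparse recovery and feature selection. Toyota Technological Institute at Chicago.

[2] A. Belloni and V. Chernozhukov. Least squares after model selection in high-dimensional sparse models. *Bernoulli*, 19, 2013.

[3] P. Bickel, Y. Ritov, and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37, 2009.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[6] C. Cortes, S. Greenberg, and M. Mohri. Relative deviation learning bounds and generalization with unbounded loss functions. arXiv:1310.5796.

[7] J. Ding, R. Eldan, and A. Zhai. On multiple peaks and moderate deviations for the supremum of Gaussian field. *Annals of Probability*, 43, 2015.

[8] B. Klartag. Super-Gaussian directions of random vectors. arXiv:1512.03282.

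[9] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Springer, 2003.

[10] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.

[11] T. Rothvoss. Constructive discrepancy minimization for convex sets. In *FOCS*, 2014.

[12] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 1967.

[13] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

[14] R. J. Tibshirani. The Lasso problem and uniqueness. *Electronic Journal of Statistics*, 7, 2013.

[15] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

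[17] C.-H. Zhang and J. Huang. The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Annals of Statistics*, 36, 2008.

[18] K. Zhang. Spherical cap packing asymptotics and rank-extreme detection. arXiv:1511.06198.

[19] H. Zou and T. Hastie. Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society B*, 67, 2005.

## 5 Appendix

**Lemma 5.1.** *If $v$ is uniform on the unit sphere of $\mathbb R^{k+1}$, then $|\langle v,e_1\rangle|$ has density $2\zeta q(x)/(1-x^2)$ on $(0,1)$, where $\zeta\ge\sqrt k/(2\sqrt\pi)$. Moreover, (3.2) and (3.3) hold.*

**Proof.** The density is classical, with $\zeta=\Gamma(\frac{k+1}2)/(\sqrt\pi\,\Gamma(\frac k2))$. Log-convexity of $\Gamma$ gives $\Gamma(\frac k2+1)\le\sqrt{(k+1)/2}\;\Gamma(\frac{k+1}2)$, and so

$$\zeta\ge\frac k{\sqrt{2\pi(k+1)}}\ge\frac{\sqrt k}{2\sqrt\pi}.$$

The substitution $1-x^2=(1-t^2)s$ yields

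$$\operatorname{cap}(t)=\zeta\,q(t)\int_0^1s^{k/2-1}\big(1-(1-t^2)s\big)^{-1/2}ds.$$

The integral decreases with $t$ and $\operatorname{cap}(0)=q(0)$, so $\operatorname{cap}(t)\le q(t)\le e^{-kt^2/2}$. The density $\frac k2s^{k/2-1}$ has mean $k/(k+2)$, so by Jensen's inequality the integral is at least $\frac2k\sqrt{(k+2)/(2+kt^2)}$. With the first bound on $\zeta$ above, this proves (3.2).

Finally, the derivative of $-\log q(at)$ in $t$ is $ka^2t/(1-a^2t^2)$. This is at most $a^2$ times the derivative of $-\log q(t)$, and integration gives (3.3). ■
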